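# Recycling by Ranking in Adaptive Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Multiple Importance Sampling (AMIS) of Cornuet et al. (2012) weights each particle with the mixture of all the proposals tried so far. We propose to compute a randomised version of this weight once, when the particle is drawn, and to use it as a rank. Assume only that the sum of the proposal densities diverges almost everywhere under the target. Then, whatever the adaptation rule, the $k$ best ranked particles eventually coincide with an exact iid sample from the target. With a data-driven $k$, their average is consistent for every integrable function, outside an event of arbitrarily small prescribed probability. It is almost surely consistent if a rate of divergence is known. Used in the learning step, the ranking makes Gaussian or Student moment matching converge almost surely for every target density with finite second moments, and for all sample sizes. Finally, consider schemes that see the evaluated particles and the proposals, but not the adaptation rule. Their minimax error on bounded integrands, at effective sample size $\nu$, is of order $\nu^{-1/3}$. The ranking attains this rate, whereas the worst-case error of the AMIS weights does not tend to zero.

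## 1. Introduction

Let $\Pi$ be a target distribution on a space $\mathscr X$, with density $\pi=f/Z$. The function $f$ can be evaluated, often at a high cost, and the constant $Z$ may be unknown. An adaptive importance sampler draws particles $X_1,X_2,\ldots$ from densities $q_1,q_2,\ldots$, each chosen in view of the past. The early proposals are usually poor, and some proposals may serve only one region of the space. A recycling scheme has to merge all the particles into one estimate of $\Pi(\psi)=\int\psi\pi$.

The AMIS of Cornuet et al. (2012) does so with the mixture weights of Veach and Guibas (1995) and Owen and Zhou (2000):

$$
\widehat\Pi^{\rm AMIS}_n(\psi)=\sum_{i=1}^n\frac{\pi(X_i)}{S_n(X_i)}\,\psi(X_i),\qquad S_n=q_1+\cdots+q_n. \tag{1}
$$

When the proposals are fixed in advance and $|\psi|\le1$, the mean squared error of (1) is at most $1/\mathrm{ESS}_n$, where

$$
\mathrm{ESS}_n=\Big(\int \pi^2(x)\big/S_n(x)\,\mathrm dx\Big)^{-1} \tag{2}
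$$

is the effective sample size of the mixture. No single proposal needs to be good: only their sum matters. Under adaptation this guarantee is lost, since the denominator of a particle contains proposals that were fitted to that particle.

Existing results recover convergence by restricting the sampler. Marin, Pudlo and Sedki (2012) learn each proposal from the last batch only. They require a normalised target, batch sizes with $\sum_t1/N_t<\infty$, and second moment conditions on every member of a parametric family. Thijssen and Kappen (2018) allow any adaptation, but return to the weights $\pi/q_i$ and bound a moment of order larger than one uniformly over the proposals. Portier and Delyon (2018) prove a central limit theorem for those weights when the proposals converge. Delyon and Portier (2021) treat kernel proposals with a defensive component. Herold, Götz and Schug (2026) analyse an AMIS reweighting in which a floor on the denominator bounds every weight.

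This paper asks whether the original guarantee, a control of the error through the sum of the proposals alone, can survive arbitrary adaptation. With the weights (1) it cannot. We show that it does after a change of the recycling step, and we determine what adaptation costs. Our scheme ranks the particles by their mixture weight *at birth*, with an exponential multiplier attached to each term of the mixture. We obtain the following results.

- If $S_n\to\infty$ $\Pi$-almost everywhere, the top of the ranking eventually freezes on an exact iid sample from $\Pi$ (Theorem 2).
- Under the same condition, a data-driven number of top particles gives consistent estimates of $Z$ and of every $\Pi(\psi)$, with any prescribed probability less than one. A known rate of divergence gives probability one (Theorem 3). For bounded $\psi$ there is a finite sample bound which involves neither the dimension nor the family of proposals (Theorem 4).
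- The learning process can recycle all past particles. Moment matching then converges almost surely under a first moment condition on the matched statistic and two mild conditions on the family, even with one particle per iteration (Theorem 5).
- For schemes that do not know the adaptation rule, the minimax error on bounded integrands is of order $\mathrm{ESS}^{-1/3}$, and the ranking attains it (Theorem 7). The exceptional event of Theorem 3 cannot be removed (Proposition 8).

The probabilistic tool behind Theorem 2 is known. The randomised mixture is the *soft local time* introduced by Popov and Teixeira (2015) to study random interlacements, and parts (i) and (ii) of that theorem are their coupling, written for an adapted sequence. For a single fixed proposal, the ranking reduces to the Poisson construction of Maddison, Tarlow and Minka (2014), Maddison (2016) and Li and El Gamal (2018). Our contribution is the link with the AMIS denominator, the resulting estimator and algorithm, and their consistency and optimality.

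Section 2 describes the scheme and Section 3 states the results. Sections 4 to 6 contain the proofs, and Section 7 discusses what remains open.

## 2. A modification of the recycling step

Attach to each particle $X_i$ a fresh standard exponential variable $\xi_i$, and set

$$
G_n=\sum_{i=1}^n\xi_iq_i,\qquad H_i=\frac{G_i(X_i)}{f(X_i)}\in(0,\infty]. \tag{3}
$$

We call $H_i$ the *height* of $X_i$. Up to the multipliers and the constant $Z$, it is the inverse of the weight that (1) gives to $X_i$ at time $n=i$. It is never updated, so old particles are not evaluated under new proposals.

At time $n$, sort the particles by increasing height, $H_{(1)}\le\cdots\le H_{(n)}$, and denote them $X_{(1)},\ldots,X_{(n)}$. Given a confidence parameter $z\ge1$, put

$$
b_z(k)=\frac2k\big(z+1+2\log\log_2(4k)\big),\qquad r_z(k)=b_z(k)+\sqrt{2b_z(k)}.
$$

Both functions decrease in $k\ge1$ and increase in $z$. Let $\hat k$ be the smallest maximiser over $1\le k\le n$ of

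$$
s(k)=\log\big(k/H_{(k)}\big)-2r_z(k). \tag{4}
$$

The outputs are

$$
\widehat\Pi_n(\psi)=\frac1{\hat k}\sum_{j=1}^{\hat k}\psi(X_{(j)}),\qquad \widehat Z_n=\frac{\hat k}{H_{(\hat k)}}. \tag{5}
$$

They are left undefined as long as all heights are infinite. The reason for (4) is that poor proposals can only make $k/H_{(k)}$ too small as an estimate of $Z$. We therefore take the largest value after a penalty for random fluctuations, in the spirit of Lepski (1990).

The multipliers may be drawn after the run, so (3)–(5) can post-process any adaptive sampler. They can also drive the adaptation. Following Marin, Pudlo and Sedki (2012), consider a family $q(\cdot,\theta)$, $\theta\in\Theta\subset\mathbb R^d$, whose preferred member is $\theta^*=\Pi(h)$ for a known function $h$. Algorithm 1 learns $\theta^*$ from the whole past. The positive function $\omega$, specified in Paragraph 3.4, serves only to raise the confidence parameter.

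> **Algorithm 1 (Ranked AMIS).**
> **Require** $\widehat\theta_1\in\Theta$ and sample sizes $N_t\ge1$. Set $n=0$ and $R_0=0$.
>
> **For** $t=1,\ldots,T$:
>
> 1. **Repeat** $N_t$ times: increase $n$ by one, set $q_n=q(\cdot,\widehat\theta_t)$, draw $X_n$ and $\xi_n$, compute $H_n$, and set $R_n=R_{n-1}+\xi_n\,\omega(\widehat\theta_t)$.
> 2. **Compute** (5) with $z=z_n:=1+\log(1+R_n)$.
> 3. **Set** $\widehat\theta_{t+1}=\widehat\Pi_n(h)$ if this is defined and lies in $\Theta$, and $\widehat\theta_{t+1}=\widehat\theta_t$ otherwise.
>
> **Return** $\widehat\Pi_n$ and $\widehat Z_n$.

## 3. Consistency results

### 3.1 Assumptions on the proposals

The space $\mathscr X$ is standard Borel, $\mathrm dx$ is a $\sigma$-finite measure, and $f\ge0$ has integral $Z\in(0,\infty)$.

**Definition 1.** *A sampler consists of a filtration $(\mathcal F_i)$, probability densities $q_i$ that are jointly measurable with respect to $\mathcal F_{i-1}$ and $x$, and $\mathcal F_i$-measurable pairs $(X_i,\xi_i)$ whose law given $\mathcal F_{i-1}$ is $q_i(x)\mathrm dx\otimes\mathrm{Exp}(1)$. Its coverage event is*

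$$
\mathcal C=\{S_n(x)\to\infty\text{ for }\Pi\text{-almost every }x\}.
$$

The proposals need not be parametric, continuous or convergent, and none of them has to dominate $\Pi$. The definition also covers the case where $f(x)$ is only available through a nonnegative unbiased estimate: append the random seed of that estimate to $x$.

Coverage is needed even without adaptation. Suppose that the $q_i$ are deterministic Lebesgue densities and that $\mathcal C$ fails. Then some set $A$ has $\Pi(A)>0$ and $\sum_i\int_Aq_i<1$. With positive probability it is never visited, and $\psi=\mathbf 1_A$ cannot be told from $\psi=0$.

At a finite time we measure the lack of coverage by

$$
\varepsilon_n(c)=\int\big(\pi(x)-G_n(x)/c\big)_+\,\mathrm dx,\qquad c>0.
$$

### 3.2 Exactness of the ranking

**Theorem 2.** *Consider any sampler. On an extension of the probability space, there are iid variables $Y_1,Y_2,\ldots$ with law $\Pi$ and, independent of them, the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process, with the following properties.*

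*(i) The pairs $(X_i,ZH_i)$ with $H_i<\infty$ are distinct terms of the sequence $(Y_j,\Gamma_j)$. We say that $j$ is found at time $n$ if $(Y_j,\Gamma_j)$ is such a pair with $i\le n$.*

*(ii) Let $M_n(c)$ be the number of indices $j$ with $\Gamma_j\le c$ that are not found at time $n$. If $\tau$ is a stopping time then, on $\{\tau<\infty\}$ and given $\mathcal F_\tau$, $M_\tau(c)$ is Poisson with mean $c\,\varepsilon_\tau(c)$.*

*(iii) Almost surely on $\mathcal C$, for every $k$ and all large enough $n$,*

$$
(X_{(1)},\ldots,X_{(k)})=(Y_1,\ldots,Y_k).
$$

Thus every adaptive sampler uncovers terms of an iid sample from the target. The adaptation decides which terms are found and when, and the heights put them back in order.

### 3.3 Consistency of the recycling scheme

We say that the outputs are *consistent on an event* if, for each $\psi\in L^1(\Pi)$, almost surely on that event, $\widehat\Pi_n(\psi)\to\Pi(\psi)$ and $\widehat Z_n\to Z$.

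**Theorem 3.** *Consider any sampler.*

*(i) If $z$ is constant, there is an event $\mathcal U_z$ of probability at least $1-e^{-z}$ such that the outputs are consistent on $\mathcal C\cap\mathcal U_z$.*

*(ii) If the parameter used at time $n$ is a possibly random $z_n\ge1$, the outputs are consistent on the event where $z_n\to\infty$ and $G_n/z_n\to\infty$ $\Pi$-almost everywhere.*

For example, suppose that $q_i\ge\lambda_ig$, where $g>0$ $\Pi$-almost everywhere and the $\lambda_i\ge0$ are constants with $\sum\lambda_i=\infty$. Then (ii) applies almost surely with $z_n=1+\log(1+\sum_{i\le n}\xi_i\lambda_i)$. A defensive component of weight $1/i$, with arbitrary tails, therefore makes any learning procedure strongly consistent.

**Theorem 4.** *Consider any sampler, and fix $n$, $z\ge1$ and a measurable $\psi:\mathscr X\to[0,1]$. Set*

$$
B_n=8\inf_{m\ge1}\{r_z(m)+\varepsilon_n(2m)\},
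$$

*the infimum being over integers. With probability at least $1-3e^{-z}$, either $B_n\ge1$, or*

$$
|\widehat\Pi_n(\psi)-\Pi(\psi)|\le B_n\quad\text{and}\quad|\log(\widehat Z_n/Z)|\le B_n .
$$

If $G_n\ge c\pi$ with $c$ large, then $B_n$ is at most of order $\{(z+\log\log c)/c\}^{1/2}$. In general $\varepsilon_n(c)\le c/(4\nu)$ with $1/\nu=\int\pi^2/G_n$, so $B_n$ is at most of order $\{(z+\log\log\nu)/\nu\}^{1/3}$ for large $\nu$. The scheme uses neither $c$ nor $\nu$.

### 3.4 Consistency of the learning process

For Algorithm 1 we make two assumptions.

**(A1)** $\Theta$ is open and convex, $h$ takes its values in the closure of $\Theta$, and $\Pi(h\in P)=0$ for each affine hyperplane $P$ disjoint from $\Theta$.

**(A2)** $q$ is measurable and $q(x,\theta)\ge\omega(\theta)g(x)$, where $g>0$ $\Pi$-almost everywhere and $\omega$ is measurable and bounded away from zero on compact subsets of $\Theta$.

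Assumption (A2) holds whenever $\mathscr X$ is open in a Euclidean space and $q$ is positive and lower semicontinuous. Indeed, take increasing compact sets $C_j$ and $K_j$ whose interiors exhaust $\mathscr X$ and $\Theta$, and let $a_j=\min(1,\inf_{C_j\times K_j}q)>0$. Define $g(x)$ and $\omega(\theta)$ as $a_j$ at the first index such that $x\in C_j$, respectively $\theta\in K_j$.

**Theorem 5.** *Assume (A1), (A2) and $\Pi(\|h\|)<\infty$. For every $\widehat\theta_1$ and all sample sizes $N_t\ge1$, Algorithm 1 satisfies $\widehat\theta_t\to\theta^*$ almost surely, and its outputs are consistent with probability one.*

Consider Gaussian or Student proposals on $\mathbb R^p$, with location and full scale matrix learnt from $h(x)=(x,xx^\top)$. Here $\Theta$ is the set of pairs $(\mu,M)$ with $M$ symmetric and $M-\mu\mu^\top$ positive definite. Assumption (A1) holds because quadrics have Lebesgue measure zero. Hence Theorem 5 applies to every target density with finite second moments. No ridge, bound on the parameters or defensive mixture is needed, and the importance weights may have infinite variance under every proposal.

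Once the parameter converges, other weights may be used for the final estimate. The martingale argument of Portier and Delyon (2018) then gives the variance of a sampler that knows $\theta^*$.

**Corollary 6.** *In the setting of Theorem 5, assume that $q$ is continuous in $\theta$ and that $\int\psi^2\pi^2/\underline q<\infty$, where $\underline q(x)$ is the infimum of $q(x,\cdot)$ on some closed ball in $\Theta$ centred at $\theta^*$. Then*

$$
\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{\psi\pi}{q_i}(X_i)-\Pi(\psi)\Big)\ \Longrightarrow\ \mathcal N\Big(0,\int\frac{\psi^2\pi^2}{q(\cdot,\theta^*)}-\Pi(\psi)^2\Big).
$$

### 3.5 Optimality

By a *recycling scheme* we mean a measurable function of $(q_i,X_i,f(X_i),\psi(X_i))_{i\le n}$ and of a random seed independent of the run. It knows the proposals everywhere, but not the rule that produced them. The multipliers are now part of the seed.

For $\nu\ge1$, the *risk at level $\nu$* of a scheme is the supremum of its mean absolute error on $\Pi(\psi)$. The supremum is over all targets, all $\psi$ with values in $[0,1]$, all $n$, and all samplers such that $\mathrm{ESS}_n\ge\nu$ almost surely. If it were restricted to non-adaptive samplers, (1) would have risk at most $\nu^{-1/2}$.

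**Theorem 7.** *Let $\nu\ge1$.*

*(i) The average of $\psi$ over the $\lceil\nu^{2/3}/4\rceil$ particles of lowest height has risk at most $7\nu^{-1/3}$.*

*(ii) Every recycling scheme has risk at least $\nu^{-1/3}/500$. This already holds for the uniform target on $[0,1)$ and samplers with two iterations and $\mathrm{ESS}_n\ge4n/9$.*

*(iii) The estimator (1) has risk at least $1/2$.*

The last result explains why Theorem 3 has two parts.

**Proposition 8.** *No recycling scheme estimating $Z$ converges almost surely to $Z$ for every $f$ on $[0,1)$ and every sampler with $\mathbb P(\mathcal C)=1$.*

## 4. Proofs of the convergence of the recycling scheme

### 4.1 Proof of Theorem 2

Let $\lambda=\Pi\otimes\mathrm ds$ on $\mathscr X\times(0,\infty)$, and set

$$
D_n=\{(x,s):s\pi(x)\le G_n(x)\},\qquad \eta_n=\sum_{i\le n,\ H_i<\infty}\delta_{(X_i,ZH_i)}.
$$

Both increase with $n$. Their limits are denoted $D_\infty$ and $\eta_\infty$.

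**An exponential martingale.** Let $u\ge0$ be a bounded measurable function which vanishes for $s>c$, including at $s=\infty$. Put $v=1-e^{-u}$ and

$$
L_n=\exp\Big(-\eta_n(u)+\int_{D_n}v\,\mathrm d\lambda\Big).
$$

Then $L_0=1$ and $L_n\le e^c$. Given $\mathcal F_{n-1}$, define

$$
a(t)=\int_{\{\pi>0\}}v\Big(x,\frac{G_{n-1}(x)+tq_n(x)}{\pi(x)}\Big)q_n(x)\,\mathrm dx\in[0,1].
$$

The change of variable $s=(G_{n-1}(x)+tq_n(x))/\pi(x)$ gives

$$
\int_{D_n\setminus D_{n-1}}v\,\mathrm d\lambda=\int_0^{\xi_n}a(t)\,\mathrm dt,\qquad\int_0^\infty a(t)\,\mathrm dt\le c.
$$

Moreover $\mathbb E[e^{-u(X_n,ZH_n)}\mid\mathcal F_{n-1},\xi_n]=1-a(\xi_n)$. Integrating over $\xi_n$, we obtain

$$
\mathbb E\Big[\frac{L_n}{L_{n-1}}\,\Big|\,\mathcal F_{n-1}\Big]=\int_0^\infty(1-a(t))\exp\Big(-\int_0^t(1-a)\Big)\mathrm dt=1,
$$

since $\int_0^\infty(1-a)=\infty$. Hence $(L_n)$ is a bounded martingale.

**Completing the point process.** Let $\eta'$ be a Poisson process with intensity $\lambda$, independent of $\mathcal F_\infty$. Let $\eta$ be the sum of $\eta_\infty$ and of the restriction of $\eta'$ to the complement of $D_\infty$. The formula for the Laplace functional of $\eta'$ gives

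$$
\mathbb E[e^{-\eta(u)}\mid\mathcal F_\infty]=e^{-\lambda(v)}L_\infty .
$$

By optional stopping, on $\{\tau<\infty\}$,

$$
\mathbb E\big[e^{-(\eta-\eta_\tau)(u)}\mid\mathcal F_\tau\big]=\exp\Big(-\int_{D_\tau^c}v\,\mathrm d\lambda\Big). \tag{6}
$$

With $\tau=0$, this says that $\eta$ is a Poisson process with intensity $\Pi\otimes\mathrm ds$. Sorting its points by their second coordinate defines $(Y_j,\Gamma_j)$ with the announced law. Part (i) follows from $\eta_\infty\le\eta$. Part (ii) is (6) for multiples of $\mathbf 1\{s\le c\}$, because

$$
\lambda(D_\tau^c\cap\{s\le c\})=\int(c\pi-G_\tau)_+=c\,\varepsilon_\tau(c).
$$

**Every index is found.** For fixed $x$, the sequence $e^{-G_n(x)}\prod_{i\le n}(1+q_i(x))$ is a nonnegative martingale, so it is almost surely bounded. The product is at least $1+S_n(x)$. Therefore $S_n(x)\to\infty$ implies $G_n(x)\to\infty$ almost surely. By Fubini's theorem and dominated convergence, $\varepsilon_n(c)\to0$ for all $c$, almost surely on $\mathcal C$.

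Fix an integer $c$ and $\delta>0$, and let $\tau$ be the first time that $c\,\varepsilon_n(c)\le\delta$. By (ii),

$$
\mathbb P(\tau<\infty,\ M_\tau(c)\ge1)\le\delta.
$$

The integers $M_n(c)$ are nonincreasing in $n$, and $\delta$ is arbitrary. So $M_n(c)=0$ eventually, almost surely on $\mathcal C$. This holds for every integer $c$, which proves (iii). ∎

### 4.2 A technical result on the selection rule

Define

$$
\mathcal U_z=\{|\log(\Gamma_m/m)|\le r_z(m)\text{ for all }m\ge1\}.
$$

These events increase with $z$, and $\mathbb P(\mathcal U_z)\ge1-e^{-z}$ by Lemma 11 in the Appendix.

At time $n$, let $\hat m\ge\hat k$ be the index such that $\Gamma_{\hat m}=ZH_{(\hat k)}$. The selected particles are the $Y_j$, $j\le\hat m$, that have been found. Set

$$
\Delta_n=\log(\hat m/\hat k)+r_z(\hat k).
$$

The first term measures the holes in the selected sample, and the second its Monte Carlo error.

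**Lemma 9.** *Assume that $k\ge1$ of the indices $1,\ldots,m$ are found at time $n$. On $\mathcal U_z$,*

$$
|\log(\widehat Z_n/Z)|\le\Delta_n\le\log(m/k)+3r_z(k).
$$

*Proof.* We have $\log(\widehat Z_n/Z)=-\log(\hat m/\hat k)+\log(\hat m/\Gamma_{\hat m})$. The last term is at most $r_z(\hat m)\le r_z(\hat k)$ in absolute value. This gives the first inequality, and also

$$
s(\hat k)-\log Z\le-\Delta_n.
$$

On the other hand $ZH_{(k)}\le\Gamma_m$, so that

$$
s(k)-\log Z\ge-\log(m/k)-r_z(m)-2r_z(k)\ge-\log(m/k)-3r_z(k).
$$

We conclude with $s(\hat k)\ge s(k)$. ∎

We shall use two elementary facts. First, $r_z(k)\le2r_z(m)$ when $m/2\le k\le m$. Second, a Poisson variable $M$ with mean at most $\mu$ satisfies $\mathbb Ee^M\le e^{2\mu}$, and thus

$$
\mathbb P(M>2\mu+y)\le e^{-y}. \tag{7}
$$

### 4.3 Proof of Theorem 3

**Reduction to $\Delta_n\to0$.** Suppose that $\Delta_n\to0$. Then $\hat k\to\infty$ and $\hat k/\hat m\to1$. Since $\Gamma_m/m\to1$, we get $\widehat Z_n\to Z$. For $\psi\in L^1(\Pi)$ and any integer $A$,

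$$
\Big|\frac1{\hat m}\sum_{j\le\hat m}\psi(Y_j)-\frac{\hat k}{\hat m}\widehat\Pi_n(\psi)\Big|\le A\Big(1-\frac{\hat k}{\hat m}\Big)+\frac1{\hat m}\sum_{j\le\hat m}|\psi(Y_j)|\mathbf 1\{|\psi(Y_j)|>A\}.
$$

Apply the strong law of large numbers to the $Y_j$, and let $n$ and then $A$ tend to infinity. This gives $\widehat\Pi_n(\psi)\to\Pi(\psi)$.

**Constant parameter.** On $\mathcal C$, the indices $1,\ldots,m$ are eventually all found. On $\mathcal C\cap\mathcal U_z$, Lemma 9 therefore gives $\limsup\Delta_n\le3r_z(m)$ for every $m$. This proves (i).

**Growing parameter.** Fix a rational $\delta\in(0,1/10)$. Let $\tau_m$ be the first time that $\varepsilon_n(2m)\le\delta$. Theorem 2(ii) and (7) give

$$
\mathbb P\big(\tau_m<\infty,\ M_{\tau_m}(2m)>5\delta m\big)\le e^{-\delta m}.
$$

Also, $\Gamma_m\le2m$ for large $m$. By the Borel–Cantelli lemma, the following holds almost surely for all large $m$ and simultaneously for all $n$: if $\varepsilon_n(2m)\le\delta$, then at least $(1-5\delta)m$ of the indices $1,\ldots,m$ are found at time $n$.

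Now work on the event of part (ii). Fix an integer $K$ and put $m_n=\lceil Kz_n\rceil$. Then $m_n\to\infty$, $b_{z_n}(m_n)\to2/K$, and $\varepsilon_n(2m_n)\to0$ by dominated convergence. The union of the increasing events $\mathcal U_z$ has probability one, so $\mathcal U_{z_n}$ holds eventually. Lemma 9 yields

$$
\limsup_n\Delta_n\le-\log(1-5\delta)+6\big(2/K+2/\sqrt K\big).
$$

Let $\delta\to0$ and $K\to\infty$. ∎

### 4.4 Proof of Theorem 4

Since $\varepsilon_n(c)\to1$ as $c\to\infty$, the infimum defining $B_n$ is attained on $\{B_n<1\}$. Let $m$ be its smallest minimiser, which is $\mathcal F_n$-measurable. Write $r=r_z(m)$ and $\varepsilon=\varepsilon_n(2m)$, so that $r+\varepsilon<1/8$.

Each of the following properties fails on $\{B_n<1\}$ with probability at most $e^{-z}$:

- $\mathcal U_z$ holds, by Lemma 11;
- $|l^{-1}\sum_{j\le l}\psi(Y_j)-\Pi(\psi)|\le r_z(l)$ for all $l$, by the same lemma;
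- $M_n(2m)\le4m\varepsilon+z$, by Theorem 2(ii) and (7).

Assume that all three hold. Then $\Gamma_m\le me^r\le2m$. The proportion $y$ of the indices $1,\ldots,m$ that are not found thus satisfies

$$
y\le4\varepsilon+z/m\le4\varepsilon+r/2\le1/2 .
$$

Lemma 9 gives

$$
|\log(\widehat Z_n/Z)|\le\Delta_n\le2y+6r\le8\varepsilon+7r\le B_n.
$$

Finally, $\widehat\Pi_n(\psi)$ is an average over $\hat k$ of the values $\psi(Y_1),\ldots,\psi(Y_{\hat m})$, which lie in $[0,1]$. Hence

$$
|\widehat\Pi_n(\psi)-\Pi(\psi)|\le(1-\hat k/\hat m)+r_z(\hat m)\le\Delta_n .\qquad∎
$$

## 5. Proof of the convergence of the learning process

The danger is that $\widehat\theta_t$ drifts to infinity or to the boundary of $\Theta$, for instance through a collapse of the covariance matrix. We first show that this cannot happen while the selected particles form a positive fraction of an iid sample.

### 5.1 A technical result on subsamples

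**Lemma 10.** *Assume (A1) and $\Pi(\|h\|)<\infty$. Almost surely, for every $\gamma\in(0,1]$, there are a compact set $K\subset\Theta$ and an integer $m_0$ such that*

$$
\frac1{|J|}\sum_{j\in J}h(Y_j)\in K
$$

*for all $m\ge m_0$ and all $J\subset\{1,\ldots,m\}$ with $|J|\ge\gamma m$. In particular $\theta^*\in\Theta$.*

*Proof.* It is enough to treat one rational $\gamma$. Let $\mathcal A$ be the set of affine functions with gradient of norm one that are positive on $\Theta$. By (A1), $\ell(h)\ge0$ for all $\ell\in\mathcal A$.

There is $\delta>0$ such that $\Pi(\ell(h)\le\delta)\le\gamma/4$ for all $\ell\in\mathcal A$. Otherwise we could find $\ell_i\in\mathcal A$ with $\Pi(0\le\ell_i(h)\le1/i)>\gamma/4$. By tightness their constant terms are bounded, so a subsequence converges to some $\ell$. This limit is nonnegative on the open set $\Theta$, hence positive there. Fatou's lemma gives $\Pi(\ell(h)=0)\ge\gamma/4$, contrary to (A1).

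By the Glivenko–Cantelli theorem for half-spaces, for large $m$ and all $\ell\in\mathcal A$, at most $\gamma m/2$ indices $j\le m$ satisfy $\ell(h(Y_j))\le\delta$. For large $m$ we also have $\sum_{j\le m}\|h(Y_j)\|\le m(1+\Pi(\|h\|))$. The average over $J$ then belongs to

$$
K=\big\{\theta:\ \|\theta\|\le(1+\Pi(\|h\|))/\gamma,\ \ \ell(\theta)\ge\delta/2\text{ for all }\ell\in\mathcal A\big\}.
$$

This set is compact, and it lies in $\Theta$ by the separation theorem. The last claim follows from the case $\gamma=1$ and the law of large numbers. ∎

### 5.2 Proof of Theorem 5

**The sequence $R_n$ diverges.** Work on the event where $R_n$ is bounded, so that $z_n\le\bar z$ for some finite $\bar z$. We claim that the parameters $\widehat\theta_t$ stay in a compact subset of $\Theta$. This is clear if all heights are infinite, since the parameter is then never updated.

Otherwise, let $H_{i_0}$ be finite. For $n\ge i_0$,

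$$
\log\big(Z\hat k/\Gamma_{\hat m}\big)\ge s(\hat k)\ge s(1)\ge-\log H_{i_0}-2r_{\bar z}(1).
$$

As $\inf_m\Gamma_m/m>0$, there is a random $\gamma>0$ such that $\hat k\ge\gamma\hat m$ for all $n\ge i_0$. Take $K$ and $m_0$ from Lemma 10. If $\hat m\ge m_0$, then $\widehat\Pi_n(h)\in K$. If $\hat m<m_0$, then $\widehat\Pi_n(h)$ is one of finitely many values, and it is adopted only if it lies in $\Theta$. The claim follows.

By (A2), $\omega(\widehat\theta_t)$ is then bounded away from zero. Since $\sum\xi_i=\infty$, this contradicts the boundedness of $R_n$. Thus $R_n\to\infty$ almost surely.

**Conclusion.** We now have $z_n\to\infty$. By (A2),

$$
\frac{G_n}{z_n}\ge\frac{R_n}{1+\log(1+R_n)}\,g\longrightarrow\infty\qquad\Pi\text{-almost everywhere}.
$$

Theorem 3(ii) shows that the outputs are consistent with probability one. In particular $\widehat\Pi_n(h)\to\theta^*$. Since $\theta^*$ lies in the open set $\Theta$, the updates are eventually all adopted, and $\widehat\theta_t\to\theta^*$. ∎

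### 5.3 Proof of Corollary 6

Multiply the $i$-th term of the sum by the indicator that the parameter of $q_i$ lies in the ball. By Theorem 5, this changes finitely many terms. The new terms are square integrable martingale differences, and their conditional variances converge almost surely to the announced variance by dominated convergence. On the ball,

$$
\int\frac{\psi^2\pi^2}{q_i}\mathbf 1\Big\{\frac{|\psi|\pi}{q_i}>A\Big\}\le\int\frac{\psi^2\pi^2}{\underline q}\mathbf 1\Big\{\frac{|\psi|\pi}{\underline q}>A\Big\},
$$

and the right-hand side tends to zero as $A\to\infty$. This gives the conditional Lindeberg condition. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). ∎

## 6. Proofs of optimality

### 6.1 Proof of Theorem 7

**The upper bound.** Let $k=\lceil\nu^{2/3}/4\rceil$. The Cauchy–Schwarz inequality gives $n\ge\mathrm{ESS}_n\ge\nu$, so $k\le n$. The multipliers are independent of the run and $(1-y)_+\le e^{-y}$. Therefore

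$$
\mathbb E\,\varepsilon_n(c)\le\mathbb E\int_{\{\pi>0\}}\pi\prod_{i\le n}\Big(1+\frac{q_i}{c\pi}\Big)^{-1}\le\mathbb E\int\frac{c\pi^2}{S_n}\le\frac c\nu .
$$

Let $W$ be the number of indices among $1,\ldots,k$ that are not found at time $n$. Let $P=\#\{j:\Gamma_j\le2k\}$, which is Poisson with mean $2k$. Then

$$
W\le M_n(2k)+(k-P)_+\le M_n(2k)+(2k-P)^2/(4k),
$$

so that $\mathbb EW\le4k^2/\nu+1/2$.

The $k$ lowest particles include all the found terms among $Y_1,\ldots,Y_k$. The averages of $\psi$ over the two lists thus differ by at most $W/k$. The mean absolute error is at most

$$
\frac1{2\sqrt k}+\frac1{2k}+\frac{4k}\nu\le 2\nu^{-1/3}+\nu^{-1/3}+\frac4\nu\le7\nu^{-1/3}.
$$

**A family of samplers for the lower bound.** Take $f=1$ on $[0,1)$, and set

$$
a=\lceil\nu^{1/3}\rceil,\qquad m=a^2,\qquad\alpha=1/(8a).
$$

Cut the interval into $L$ equal cells, where $L$ is a large multiple of $8a$. To each union $A$ of $\alpha L$ cells we associate the following sampler. It first draws $m$ uniform particles. Let $V$ be the union of the visited cells, and let $U=A\setminus V$. It then draws $8a^3$ particles uniformly on the complement of $U$.

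We have $S_n\ge m$ on $U$ and $S_n\ge8a^3$ elsewhere. Hence

$$
1/\mathrm{ESS}_n\le\alpha/m+1/(8a^3)=1/(4a^3).
$$

As $n\le9a^3$, this gives $\mathrm{ESS}_n\ge\max(\nu,4n/9)$.

We bound the risk from below by an average. Choose $A$ uniformly at random, and let $\sigma\in\{0,1\}$ be a fair coin. Put $\psi=\sigma$ on $A$, and give $\psi$ an independent fair value in $\{0,1\}$ on each other cell.

**Bounding the average error.** Reveal to the scheme the particles, the set $U$, and the values of $\psi$ on the whole complement of $U$. Its actual input is a function of these data. We have

$$
\Pi(\psi)=\int_{U^c}\psi+\sigma|U|,
$$

where only $\sigma$ is unknown.

Condition on the particles and on $U$. This fixes the number $v$ of cells of $V$ and the number $J$ of cells of $A\cap V$. The set $A\cap V$ is then a uniform choice of $J$ cells of $V$, because the second iteration depends on $A$ only through $U$. The coin $\sigma$ remains fair.

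The values of $\psi$ outside $U\cup V$ are independent of $\sigma$ and of the values on $V$. Given $\sigma$, the $v$ values on $V$ are exchangeable, and their sum has the law of $\sigma J+\mathrm{Bin}(v-J,1/2)$. Shifting a unimodal law by one moves it in total variation by its largest atom, here at most $(v-J)^{-1/2}$. The total variation distance $\rho$ between the laws of the data under $\sigma=0$ and $\sigma=1$ therefore satisfies

$$
\rho\le J/\sqrt{v-J}.
$$

For the same data, the two possible values of $\Pi(\psi)$ differ by $|U|$. So any estimate has conditional mean absolute error at least $|U|(1-\rho)/2$.

Since $\mathbb EJ\le\alpha m=a/8$, we have $J\le a/2$ with probability at least $3/4$. For large $L$, we have $|U|\ge\alpha/2$, and $v=m$ with probability at least $3/4$. Thus $\rho\le2^{-1/2}$ with probability at least $1/2$. The average error is at least

$$
\frac12\cdot\frac\alpha4\,(1-2^{-1/2})\ge\frac1{250a}\ge\frac{\nu^{-1/3}}{500}.
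$$

**The AMIS weights.** Keep $f=1$, take $L$ even, and let $\psi=\mathbf 1_{[0,1/2)}$. Draw $m\ge\nu$ uniform particles, which ensures $\mathrm{ESS}_n\ge\nu$. Then draw one particle uniformly on the union of the visited cells of $[0,1/2)$, or on $[0,1)$ if there is none.

With probability $1-2^{-m}$ there is such a cell. In that case $S_n\ge L/m$ at every particle where $\psi=1$, so (1) is at most $m(m+1)/L$, whereas $\Pi(\psi)=1/2$. Let $L$ and then $m$ tend to infinity. ∎

### 6.2 Proof of Proposition 8

Suppose that such a scheme exists. Let $p_n$ be the probability, over its seed only, that its estimate at time $n$ is below $3/4$. This is a function of the data. If $\mathbb P(\mathcal C)=1$, Fubini's theorem and dominated convergence show that, almost surely, $p_n\to0$ when $Z=1$ and $p_n\to1$ when $Z\le1/2$.

Take $f=1$ and define a sampler in phases. A phase begins with one uniform draw. The sampler then chooses a finite union $A$ of dyadic intervals, of total length at most $1/2$, that contains all the particles so far. It draws uniformly on $A$ until $p_n>1/2$, and the phase ends.

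Every phase ends almost surely. Otherwise, by countability, there are a deterministic time $n_0$ and a deterministic set $A$ such that, with positive probability, a phase begins at $n_0$, chooses $A$ and never ends. Consider the target $f=\mathbf 1_A$ and a second sampler. Up to time $n_0$ it imitates the first one, as if all the values of $f$ were $1$. Afterwards it draws uniformly on $A$ forever. This sampler covers its target, and $Z\le1/2$. Yet, with the same positive probability, it produces the data of an endless phase, on which $p_n\le1/2$ for all large $n$. This is a contradiction.

The first sampler therefore makes infinitely many uniform draws, so that $\mathbb P(\mathcal C)=1$. But $p_n>1/2$ infinitely often, although $Z=1$. This contradiction completes the proof. ∎

## 7. Conclusion and discussion

Marin, Pudlo and Sedki (2012) kept the final AMIS weights and simplified the learning process. We have left the learning process free and changed the way in which the mixture is used. Consistency then depends only on the sum of the proposals. The growth condition on the sample sizes and the variance conditions on the weights disappear, and the target need not be normalised.

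This generality has a price. When the proposals are fixed or settle down, an unweighted subsample can be less accurate than importance weights. One may then use the ranking to learn and weights to conclude, as in Corollary 6. Theorem 7 shows that some loss is unavoidable for schemes that ignore the adaptation rule. We do not know whether a scheme that can rerun the rule on modified data recovers the rate $\mathrm{ESS}^{-1/2}$.

The time at which the top of the ranking becomes exact is not observable without further information on $f$, since a mode that has not been visited leaves no trace in the output. The event $\mathcal U_z$ does provide a one-sided certificate: with probability at least $1-e^{-z}$, we have $Z\ge\widehat Z_ne^{-r_z(\hat k)}$ at all times.

Finally, the counterexample in Theorem 7(iii) uses a proposal designed to memorise the sample. It does not decide the convergence of the unmodified AMIS within a fixed parametric family, which we have not studied. A numerical comparison of the two recycling steps is also left for future work.

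## Appendix – Maximal inequalities

The following bounds come from the blocking argument of Darling and Robbins (1967). We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $A$ with probability at most $1/A$.

**Lemma 11.** *Let $z\ge1$ and let $\psi$ take values in $[0,1]$. Each of the following properties holds for all $k\ge1$ simultaneously, with probability at least $1-e^{-z}$:*

$$
|\log(\Gamma_k/k)|\le r_z(k),\qquad\Big|\frac1k\sum_{j\le k}\psi(Y_j)-\Pi(\psi)\Big|\le r_z(k).
$$

*Proof.* For $y>0$, the sequence $y^{-k}\exp\{(1-1/y)\Gamma_k\}$ is a martingale. Put $I(y)=y-1-\log y$. The martingale is at least $e^{kI(y)}$ if $\Gamma_k/k\ge y>1$ or if $\Gamma_k/k\le y<1$.

For $\beta>0$ and $\rho=\beta+\sqrt{2\beta}$, we have

$$
I(e^\rho)\ge I(e^{-\rho})\ge\rho^2/(2+\rho)\ge\beta .
$$

Ville's inequality thus gives

$$
\mathbb P\big(\exists k\ge m:\ |\log(\Gamma_k/k)|\ge\rho\big)\le2e^{-m\beta}.
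$$

For the averages of $\psi$, Hoeffding's lemma and the same argument give the bound $2e^{-2m\rho^2}\le2e^{-m\beta}$.

Apply this with $m=2^j$ and $\beta=2^{-j}(z+1+2\log(j+2))$, for $j\ge0$. When $2^j\le k<2^{j+1}$ we have $\beta\le b_z(k)$, hence $\rho\le r_z(k)$. The total probability of failure is at most $2e^{-z-1}\sum_{j\ge0}(j+2)^{-2}\le e^{-z}$. ∎
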